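# Collecting Runtime Confounders Under Feedback: Budget Lower Bounds and the Value of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Under runtime confounding, variables recorded in the logs are withheld from the deployed policy. Kim et al. (2026) propose to recover the lost value by paying to collect a fixed subset of them. We determine how far this remedy can go. When confounders respond to earlier actions, the collected ones can gradually stop representing the rest, so the required budget grows with the horizon $T$. For environments whose optimal advantage is linear in the confounders, we prove three results on the worst-case number of confounders needed for a per-step gap of $\varepsilon$. (1) Every subset and policy needs $\Omega(\varepsilon^{-2}+\sqrt T/\varepsilon)$, even with unlimited logs. (2) An explicit policy that reweights its confounders online matches this up to factors of $\log(1/\varepsilon)$, without knowing the dynamics. (3) Memoryless policies need $\Theta(\sqrt T/\varepsilon^2)$, although the full-information optimum is itself memoryless. Without feedback, the answer is $\Theta(\varepsilon^{-2})$ at every horizon.

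## 1 Introduction

A treatment rule may be trained on hundreds of biomarkers and deployed in a clinic that can afford to measure a few. The unmeasured ones are *runtime confounders* (Coston et al., 2020). For sequential decisions, Kim et al. (2026) select a subset of them under a budget, together with a policy that uses it. Their Theorem 4 bounds the regret against the best affordable subset and policy. It leaves open how much of the runtime gap that benchmark closes. Work on hindsight observability similarly takes the deployed observations as given (Lee et al., 2023).

For one decision with a linear treatment effect, the answer is classical. Sampling $\varepsilon^{-2}$ variables in proportion to their coefficients loses at most $\varepsilon$ (Maurey's argument; Pisier, 1981; Shalev-Shwartz et al., 2010). This remains true over any horizon if the confounders evolve autonomously. It fails under treatment–confounder feedback. The actions carry information about the collected variables, and the dynamics can then treat those variables differently from the others.

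We study this effect through a connection to adaptive data analysis. The collected subset plays the role of a sample, and each confounder vector plays the role of a query. Noise addition answers $T$ adaptive queries with about $\sqrt T/\varepsilon^2$ samples (Dwork et al., 2015; Bassily et al., 2016; Russo and Zou, 2016; Feldman and Steinke, 2018). This is the best published bound we know for unrestricted domains. Interactive fingerprinting codes show that order $\sqrt T$ is necessary at constant accuracy (Hardt and Ullman, 2014; Steinke and Ullman, 2015). The lower bounds we know that match privacy-based methods in their dependence on accuracy restrict the mechanism. They assume data-independent noise (Wang et al., 2016), post hoc generalization (Nissim et al., 2018), or accuracy on the sample itself (Lyu and Talwar, 2025). A runtime policy need satisfy none of these.

We make three contributions.

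1. *A limit for every subset and policy.* With $b$ confounders, the per-step gap can be of order $\min\{1,b^{-1/2}+\sqrt T/b\}$ (Theorem 1). The threshold $T\asymp b^2$ is the one in Steinke and Ullman (2015). We give a short direct proof for the runtime gap.
2. *A matching policy.* A cascade of reweighted groups attains this rate up to logarithms, for all $b$ and $T$ (Theorem 2). The budget is smaller than that of noise addition by a factor of up to about $1/\varepsilon$.
3. *The price of forgetting.* No memoryless policy improves on the rate of noise addition (Theorem 3). This covers arbitrary nonlinear, randomized and time-varying rules, including the logistic policies used by Kim et al.

| Confounders | Policies | Budget for per-step gap $\varepsilon$ |
|---|---|---|
| Autonomous | Either class | $\Theta(\varepsilon^{-2})$ |
| Respond to actions | History-dependent | $\varepsilon^{-2}+\sqrt T/\varepsilon$, up to $\log^2(1/\varepsilon)$ |
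| Respond to actions | Memoryless | $\Theta(\sqrt T/\varepsilon^{2})$ |

## 2 Problem Setting

### 2.1 Notation

At time $t\in[T]$, the state consists of runtime variables $X_t$ and runtime confounders $U_t\in[-1,1]^d$. The action is $A_t\in\{-1,1\}$, and the reward $R_t$ is bounded. Let $H_t$ be the full history through $(X_t,U_t)$. An *environment* specifies the laws of rewards and next states given the past, and need not be Markov. The value of a policy is $J(\pi)=\mathbb E_\pi\sum_tR_t$. We write $\pi^\star$, $Q_t^\star$ and $V_t^\star$ for the full-information optimal policy and its value functions. We set $\operatorname{sign}(0)=1$.

For a collected set $\mathcal K\subseteq[d]$, we consider two policy classes.

- $\Pi_{\mathcal K}$ treats $(X_t,U_{t,\mathcal K})$ as the runtime state. A policy may use all runtime states so far, past actions and rewards, and a private random seed. Integrating out the seed gives an ordinary randomized policy with the same value.
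- $\Pi^0_{\mathcal K}$ contains the *memoryless* policies $\pi_t(\cdot\mid X_t,U_{t,\mathcal K})$.

Section 4 of Kim et al. writes its class in terms of the original runtime history and the current $U_{t,\mathcal K}$. That class lies between these two.

### 2.2 Target Quantities and Assumptions

Some structure is necessary: if the best action is the parity of $d$ fair signs, every proper subset is useless. We use a linear model for the optimal advantage, as is common for dynamic treatment regimes (Murphy, 2003; Robins, 2004).

**(Lin)** *Linear advantage.* There are functions $f_t$ and a vector $\beta$ with $\|\beta\|_1\le1$ such that, for all histories,
$$\tau_t:=Q_t^\star(H_t,1)-Q_t^\star(H_t,-1)=f_t(X_t)+\beta^\top U_t .$$

This assumption favors a fixed subset, because each confounder has the same coefficient at all times. Our target is the worst-case *budgeted runtime gap* per step,
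$$\Delta(b,T)=\sup\ \min_{|\mathcal K|\le b}\ \inf_{\pi\in\Pi_{\mathcal K}}\frac{J(\pi^\star)-J(\pi)}{T}.$$
The supremum is over all $d$ and all environments satisfying (Lin). Define $\Delta^0(b,T)$ in the same way with $\Pi^0_{\mathcal K}$. The subset and policy are chosen with full knowledge of the environment, so our lower bounds apply to every learning algorithm and sample size.

Telescoping $V_t^\star$ gives
$$J(\pi^\star)-J(\pi)=\sum_t\mathbb E_\pi\bigl[V_t^\star(H_t)-Q_t^\star(H_t,A_t)\bigr]=\sum_t\mathbb E_\pi(-A_t\tau_t)_+ .\tag{1}$$
If $A_t=\operatorname{sign}(f_t(X_t)+Y_t)$, then
$$(-A_t\tau_t)_+\le|Y_t-\beta^\top U_t| .\tag{2}$$
Taking $Y_t=0$ shows that $\Delta\le\Delta^0\le1$, and disposes of the case $\beta=0$. Otherwise, set
$$\mu(j)=|\beta_j|/\|\beta\|_1,\qquad q_t(j)=\|\beta\|_1\operatorname{sign}(\beta_j)\,U_{tj}\in[-1,1].$$
Then $\beta^\top U_t=\mu q_t:=\sum_j\mu(j)q_t(j)$.

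Call the confounders *autonomous* if the law of $U_{t+1}$ given the past depends only on $U_1,\dots,U_t$. The synthetic design of Kim et al. has this property. We record the classical rate as a baseline.

**Proposition 1 (No feedback).** *If the supremum is restricted to autonomous confounders, both gaps lie between $1/(24\sqrt b)$ and $1/\sqrt b$, for all $b,T\ge1$.* Appendix A.1 contains the proof.

## 3 Budget Limits and Policy Construction

### 3.1 A Lower Bound for All Runtime Policies

**Theorem 1 (Gap under feedback).** *For all $b,T\ge1$,*
$$\Delta(b,T)\ \ge\ \frac1{4000}\min\Bigl\{1,\ \frac1{\sqrt b}+\frac{\sqrt T}{b}\Bigr\}.$$
*The bound is witnessed by an environment with $d=O(b)$ binary confounders, equal coefficients, and $f_t=0$.* Appendix A.3 contains the proof.

In the construction, every confounder is a noisy copy of a common signal. Its loading on the signal falls when its own noise has been correlated with past actions. A policy that extracts the signal creates such correlations, and so degrades the variables it collects. In particular, $b=o(\sqrt T)$ confounders leave a gap linear in $T$.

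### 3.2 A Policy That Attains the Bound

Algorithm 1 divides the budget into groups. Group 0 chooses the actions from a nearly noiseless reading, so it becomes biased fastest. Each later group gives a noisier reading and becomes biased more slowly. Every group except the last corrects its weights by comparing its reading with that of the next group.

> **Algorithm 1: Cascaded reweighting**
>
> **Input:** $\beta$, $(f_t)$, $T$, and $\varepsilon\in(0,1/2]$.
>
> Set $L=\lceil\log_2(1/\varepsilon)\rceil$. For $\ell=0,\dots,L$, set
> $$\sigma_\ell=4^\ell\varepsilon,\qquad m_\ell=\Bigl\lceil\max\Bigl\{\frac{24\sqrt{TL}}{2^\ell\varepsilon},\frac{L}{\varepsilon^2}\Bigr\}\Bigr\rceil,\qquad\lambda_\ell=\frac1{m_\ell\sigma_\ell^2},\qquad w_{\ell,1}\equiv1 .$$
> **Selection:** draw indices $I_{\ell,1},\dots,I_{\ell,m_\ell}$ for each group, all independently from $\mu$. Let $\mathcal K$ be the set of indices drawn.
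>
> **Deployment:** for $t=1,\dots,T$:
>
> 1. With fresh standard normal $\xi_{\ell,t}$, form the readings
> $$Y_{\ell,t}=\frac1{m_\ell}\sum_i w_{\ell,t}(I_{\ell,i})\,q_t(I_{\ell,i})+\sigma_\ell\,\xi_{\ell,t}.$$
> 2. Play $A_t=\operatorname{sign}(f_t(X_t)+Y_{0,t})$.
> 3. Keep $w_{L,t+1}\equiv1$. For $\ell<L$, set
> $$w_{\ell,t+1}(j)=\operatorname{clip}_{[0,2]}\bigl(w_{\ell,t}(j)-\lambda_\ell\,(Y_{\ell,t}-Y_{\ell+1,t})\,q_t(j)\bigr).$$

The policy needs weights only for $j\in\mathcal K$, so it belongs to $\Pi_{\mathcal K}$. In the analysis, the same recursion defines weights for every $j\in[d]$.

**Theorem 2 (Budget of cascaded reweighting).** *Algorithm 1 collects at most*
$$48\sqrt{TL}/\varepsilon+3L^2/\varepsilon^2$$
*confounders. In every environment, with expectation also over the selection,*
$$\frac1T\sum_t\mathbb E\,(Y_{0,t}-\beta^\top U_t)^2\le77\varepsilon^2 .$$
*Under (Lin), its expected per-step gap is therefore at most $9\varepsilon$, and some fixed selection attains this bound.* Appendix A.4 contains the proof.

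The algorithm uses the advantage model but not the dynamics. If the model is estimated from logs, with $\|\hat\beta\|_1\le1$ and uniform error $\delta$, the same argument gives $9\varepsilon+\delta$.

**Error decomposition.** Let $M_\ell$ be the time-averaged mean squared error of group $\ell$ before its noise is added. The proof shows that
$$M_\ell\le M_{\ell+1}+49/m_\ell+10\varepsilon^3 .\tag{3}$$
The horizon does not appear on the right. Feedback distorts the law of a collected index, and an importance ratio would undo the distortion. The policy cannot compute that ratio, but we use it as the comparator in an online gradient descent analysis (Zinkevich, 2003). Each error moves the weights closer to the ratio, which limits how often the same bias can cause errors. Related ideas are the error-driven updates of Hardt and Rothblum (2010) and the posterior viewpoint of Jung et al. (2020).

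## 4 The Price of Memoryless Policies

Under (Lin), the optimal full-information rule is memoryless. The policy classes in the experiments of Kim et al. are memoryless too. Under a budget, this restriction changes the rate.

**Theorem 3 (Gap of memoryless policies).** *For all $b,T\ge1$,*
$$\frac1{2500}\min\Bigl\{1,\frac{T^{1/4}}{\sqrt b}\Bigr\}\ \le\ \Delta^0(b,T)\ \le\ 13\min\Bigl\{1,\frac{T^{1/4}}{\sqrt b}\Bigr\}.$$
*A linear probit policy attains the upper bound.* Appendix A.5 contains the proof.

The upper bound is the usual guarantee for noise addition. For the lower bound, the environment keeps a Gaussian score for each confounder and updates the scores by a small rotation. Under any memoryless policy, the update is a measure-preserving map, so the law of the scores can move away from Gaussian only slowly. Accurate decisions would force it to move quickly.

Combining the three theorems gives the budgets in the introduction.

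**Corollary 1 (Minimal budgets).** *Let $B(\varepsilon,T)$ and $B^0(\varepsilon,T)$ be the least $b$ with $\Delta(b,T)\le\varepsilon$ and $\Delta^0(b,T)\le\varepsilon$, respectively. For $0<\varepsilon<1/4000$ and all $T$, up to absolute constants,*
$$\frac1{\varepsilon^2}+\frac{\sqrt T}{\varepsilon}\ \lesssim\ B(\varepsilon,T)\ \lesssim\ \frac{\log^2(1/\varepsilon)}{\varepsilon^2}+\frac{\sqrt{T\log(1/\varepsilon)}}{\varepsilon},\qquad B^0(\varepsilon,T)\asymp\frac{\sqrt T}{\varepsilon^2}.$$

Thus, with memory, feedback costs only a logarithmic factor until $T\approx b$. At $T=b$, the gap is about $b^{-1/2}$ with memory and $b^{-1/4}$ without it.

**Net value of acquisition.** Kim et al. maximize value minus acquisition cost. Our bounds determine the worst case of that objective as well.

**Corollary 2 (Gap plus cost).** *Suppose each confounder costs $c\in(0,1]$ per step, and let $\varepsilon_c=\min\{1,c^{1/3}+c^{1/2}T^{1/4}\}$. Under (Lin), the worst-case value of*
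$$\min_{\mathcal K}\inf_{\pi\in\Pi_{\mathcal K}}\Bigl\{\frac{J(\pi^\star)-J(\pi)}T+c|\mathcal K|\Bigr\}$$
*lies between constant multiples of $\varepsilon_c$ and $\varepsilon_c\log^2(2/\varepsilon_c)$.* Appendix A.6 contains the proof.

**Replacing the subset.** Suppose the subset may be redrawn every $T_0$ steps, where $T_0$ divides $T$. The tracking bound in Theorem 2 holds for any dynamics, so it applies to each block conditionally on the past. By (1) and (2), restarting the algorithm gives the same gap with $T_0$ in place of $T$ in the budget. Redrawing about every $\varepsilon^{-2}$ steps therefore recovers the no-feedback budget up to logarithms.

## 5 Discussion

A fixed subset of runtime confounders has a limit that no amount of logged data removes. At fixed accuracy, the necessary and sufficient budget is of order $\sqrt T$. This holds for both of our classes, and hence for the intermediate class of Kim et al. The dependence on accuracy is set by whether the policy can use its past measurements.

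Several questions remain. Our bounds for history-dependent policies differ by factors of $\log(1/\varepsilon)$, and we have not determined the dependence on $\varepsilon$ for the intermediate class. Theorem 2 controls the average error over time, which is what value requires, and makes no claim about the largest error. Finally, the lower-bound environments are adversarial and have long memory. We do not claim that typical clinical dynamics attain these rates.

## Appendix A Proofs

All lower-bound environments have constant $X_t$, confounders $U_t\in\{-1,1\}^d$, and rewards
$$R_t=\min\{0,A_t\bar U_t\},\qquad\bar U_t=\frac1d\sum_jU_{tj}.$$
A full-information policy can always earn zero. Hence $V_t^\star=0$ and $\tau_t=\bar U_t$, so (Lin) holds for any dynamics. We describe the dynamics using auxiliary variables that no policy sees. Integrating them out gives an environment in the sense of Section 2.1.

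### A.1 Proof of Proposition 1

Draw $I_1,\dots,I_b$ independently from $\mu$ and set $Y_t=b^{-1}\sum_iq_t(I_i)$. Autonomous confounders are independent of these draws. Thus $\mathbb E(Y_t-\mu q_t)^2\le1/b$, and (1)–(2) give the upper bound.

For the lower bound, let $d=12b$ and let all $U_{tj}$ be independent fair signs. By Hölder's inequality,
$$\mathbb E|\bar U_t|\ge\frac{(\mathbb E\bar U_t^2)^{3/2}}{(\mathbb E\bar U_t^4)^{1/2}}\ge\frac1{\sqrt{3d}}=\frac1{6\sqrt b}.$$
Uncollected coordinates are independent of $A_t$, so $\mathbb E[A_t\bar U_t]\le\sqrt b/d=1/(12\sqrt b)$. The loss at each step is $\frac12\mathbb E[|\bar U_t|-A_t\bar U_t]\ge1/(24\sqrt b)$. ∎

### A.2 Two Tools for the Lower Bounds

The first tool is a Gaussian form of the fingerprinting lemma (compare Bun et al., 2017).

**Lemma 1.** *Let $p\sim N(0,\nu^2)$ and $Z\sim N(0,I)$ be independent. Fix a vector $v$ and a scalar $r$. If $A$ is a bounded function of $pv+rZ$, then*
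$$\mathbb E[A\langle v,Z\rangle]=r\,\mathbb E[Ap]/\nu^2 .$$

*Proof.* The centered variable $\langle v,Z\rangle-rp/\nu^2$ is jointly Gaussian with $pv+rZ$. Their covariance is $rv-rv=0$, so they are independent. ∎

The second tool converts errors about a latent signal into lost value. Both constructions draw a fresh signal $p_t\sim N(0,\nu^2)$ at each step. With $\Phi$ the standard normal distribution function, define
$$h(x)=2\Phi(x)-1,\qquad\zeta=\sqrt{2/\pi},\qquad G=\frac1T\sum_t\mathbb E(-A_tp_t)_+ .$$
The function $h$ is 1-Lipschitz, and $|h(x)-\zeta x|\le\zeta|x|^3/6$. Also $\mathbb E|p_t|=\zeta\nu$ and $\mathbb E|p_t|^3=2\zeta\nu^3$. Hence (1) gives
$$\frac{J(\pi^\star)-J(\pi)}T\ \ge\ \zeta G-\frac{\nu^3}4-\max_t\mathbb E|\bar U_t-h(p_t)| .\tag{4}$$

### A.3 Proof of Theorem 1

If $T<b$, the example in A.1 suffices. Assume $T\ge b$.

**Step 1: The environment.** Set
$$\nu=\tfrac1{200}\min\{1,\sqrt T/b\},\qquad\kappa=\frac1{40\sqrt T},\qquad d=10^8b,\qquad F(x)=x-2\log\cosh x .$$
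Then $d^{-1/2}\le\nu/50$. We have $F(0)=0$, $F'=1-2\tanh$ and $F''\ge-2$. Moreover $F\le1$, because $F(x)\le x$ and $F$ decreases on $[1,\infty)$.

Start with scores $\Theta_1=0\in\mathbb R^d$. At each step draw independent $p_t\sim N(0,\nu^2)$ and $Z_t\sim N(0,I_d)$, and set
$$U_{tj}=\operatorname{sign}\bigl(p_tF'(\Theta_{tj})+Z_{tj}\bigr),\qquad\Theta_{t+1}=\Theta_t+\kappa A_tZ_t .$$
Fix any $\mathcal K$ with $|\mathcal K|\le b$ and any $\pi\in\Pi_{\mathcal K}$.

**Step 2: The policy cannot follow the signal.** Condition on the seed and on everything before time $t$. Then $A_t$ is a function of $p_tv+Z_{t,\mathcal K}$, where $v=(F'(\Theta_{tj}))_{j\in\mathcal K}$ is fixed. Taylor's theorem and Lemma 1 give
$$\mathbb E\sum_{j\in\mathcal K}\bigl[F(\Theta_{t+1,j})-F(\Theta_{tj})\bigr]\ \ge\ \frac{\kappa}{\nu^2}\,\mathbb E[A_tp_t]-b\kappa^2 .$$
Sum over $t$ and use $F\le1$:
$$\frac1T\sum_t\mathbb E[A_tp_t]\le\frac{\nu^2b}T\Bigl(\frac1\kappa+\kappa T\Bigr)\le\frac{41\nu^2b}{\sqrt T}\le0.205\,\nu .$$
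Therefore $G\ge\frac12(\zeta-0.205)\nu\ge0.29\,\nu$.

**Step 3: The advantage does follow the signal.** For $j\notin\mathcal K$, the variable $Z_{tj}$ is independent of $(\Theta_{tj},A_t)$. This remains true when the policy sees past rewards. Hence $\mathbb E\Theta_{tj}^2\le\kappa^2T=1/1600$.

Given $(p_t,\Theta_t)$, the $U_{tj}$ are independent with means $h(p_tF'(\Theta_{tj}))$. Also $|F'(x)-1|\le2\min\{1,|x|\}$, and $p_t$ is independent of $\Theta_t$. Thus
$$\mathbb E|\bar U_t-h(p_t)|\le\frac1{\sqrt d}+2\nu\Bigl(\frac1{40}+\frac bd\Bigr)\le0.08\,\nu .$$
By (4), the per-step gap is at least $\nu/10$. Since $\sqrt T/b\ge b^{-1/2}$, this proves the theorem. ∎

### A.4 Proof of Theorem 2

The budget is at most
$$\sum_\ell m_\ell\le\frac{48\sqrt{TL}}\varepsilon+(L+1)\Bigl(\frac L{\varepsilon^2}+1\Bigr)\le\frac{48\sqrt{TL}}\varepsilon+\frac{3L^2}{\varepsilon^2}.$$
Define
$$e_{\ell,t}=\frac1{m_\ell}\sum_iw_{\ell,t}(I_{\ell,i})q_t(I_{\ell,i})-\mu q_t,\qquad M_\ell=\frac1T\sum_t\mathbb Ee_{\ell,t}^2,\qquad s_\ell^2=\frac{16T}{m_\ell^2\sigma_\ell^2}.$$
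Our parameters give $s_\ell^2\le4^{-\ell}/(36L)$ and $\lambda_\ell\le1$. Fix a group, drop its subscript, and write $I=I_{\ell,1}$.

**Step 1: An importance ratio for a collected index.** Let $\mathcal O$ consist of the full trajectory, all readings, and all drawn indices other than $I$. The functions $q_t$ and $w_t$ on $[d]$ are determined by the trajectory and readings. Let $P_j$ be the law of $\mathcal O$ given $I=j$.

Generate $\mathcal O$ in time order. Changing $j$ affects only the conditional laws of this group's $T$ readings. Each is Gaussian with variance $\sigma^2$, and its mean changes by at most $4/m$. So the laws $P_j$ are mutually absolutely continuous.

For two such Gaussians whose means differ by $x$, the likelihood ratio has $r$th moment $\exp\{r(r-1)x^2/(2\sigma^2)\}$. Iterated conditioning, as in Bun and Steinke (2016), gives
$$\mathbb E_{P_j}(dP_{j'}/dP_j)^r\le e^{r(r-1)s^2/2},\qquad r\ge1 .$$
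Set $\Lambda=\sum_{j'}\mu(j')\,(dP_{j'}/dP_I)(\mathcal O)$. This is the density of the product of the laws of $I$ and $\mathcal O$ with respect to their joint law. Therefore, for integrable $\varphi$ and $r\ge1$,
$$\mathbb E[\Lambda\,\varphi(I,\mathcal O)]=\mathbb E\sum_j\mu(j)\varphi(j,\mathcal O),\qquad\mathbb E\Lambda^r\le e^{r(r-1)s^2/2},\tag{5}$$
where the second statement uses Jensen's inequality. Whenever $s^2\le1/2$,
$$\chi^2:=\mathbb E(\Lambda-1)^2\le e^{s^2}-1\le2s^2\le1 .$$
Taking $r=(\log2)/s^2\ge2$ and using $s^2\le1/(36L)$ also gives
$$\mathbb E(\Lambda-2)_+^2\le2^{2-r}\,\mathbb E\Lambda^r\le4e^{-(\log2)^2/(2s^2)}\le4e^{-8L}\le\varepsilon^8 .\tag{6}$$

**Step 2: An unweighted group.** Suppose $w_t\equiv1$ and $s^2\le1/2$. Put $\bar q=q_t-\mu q_t$, so that $|\bar q|\le2$. Let $e^-=e_t-\bar q(I)/m$, which is a function of $\mathcal O$. By (5), $\mathbb E[\Lambda e^-\bar q(I)]=0$.

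Write $x^2=\mathbb Ee_t^2$. Exchangeability within the group and Cauchy–Schwarz give
$$x^2=\mathbb E[e_t\bar q(I)]\le\frac4m+\mathbb E[(1-\Lambda)e^-\bar q(I)]\le\frac4m+2\chi\Bigl(x+\frac2m\Bigr).$$
Using $2\chi x\le x^2/2+2\chi^2$ and $\chi\le1$, we obtain
$$\mathbb Ee_t^2\le16/m+8s^2 .\tag{7}$$
In particular, $M_L\le17\varepsilon^2$.

**Step 3: A reweighted group.** Now let $\ell<L$. Write $e'_t=e_{\ell+1,t}$ and $D_t=Y_{\ell,t}-Y_{\ell+1,t}$. The difference $D_t$ equals $e_t-e_t'$ plus independent noise of variance $17\sigma^2$. Hence
$$2\,\mathbb E[D_te_t]=\mathbb Ee_t^2-\mathbb E(e_t')^2+\mathbb E(e_t-e_t')^2,\qquad\mathbb ED_t^2=\mathbb E(e_t-e_t')^2+17\sigma^2 .\tag{8}$$
Since $|e_t-e'_t|\le4$ and $\sigma\le4^{L-1}\varepsilon\le1/\varepsilon$, we also have $\mathbb ED_t^2\le25/\varepsilon^2$.

Let $\bar\Lambda=\min\{\Lambda,2\}$, and define the potential
$$\Psi_t=\mathbb E\bigl(w_t(I)-\bar\Lambda\bigr)^2 .$$
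Then $\Psi_1\le\chi^2\le2s^2$. Clipping cannot increase the distance to $\bar\Lambda\in[0,2]$, so
$$\Psi_{t+1}\le\Psi_t-2\lambda\,\mathbb E\bigl[D_tq_t(I)(w_t(I)-\bar\Lambda)\bigr]+\lambda^2\,\mathbb ED_t^2 .$$
The underlying inequality holds pathwise, so it does not matter that $\bar\Lambda$ depends on the future.

By exchangeability, $\mathbb E[D_tq_t(I)w_t(I)]=\mathbb E[D_t(e_t+\mu q_t)]$. By (5), $\mathbb E[D_tq_t(I)\Lambda]=\mathbb E[D_t\,\mu q_t]$. By (6) and Cauchy–Schwarz, replacing $\Lambda$ with $\bar\Lambda$ changes the last expectation by at most $5\varepsilon^3$. Therefore
$$\Psi_{t+1}\le\Psi_t-2\lambda\,\mathbb E[D_te_t]+\lambda^2\,\mathbb ED_t^2+10\lambda\varepsilon^3 .$$

Substitute (8). The coefficient of $\mathbb E(e_t-e'_t)^2$ is $\lambda^2-\lambda\le0$, so that term can be dropped. Sum over $t$, use $\Psi_{T+1}\ge0$, and divide by $\lambda T$:
$$M_\ell-M_{\ell+1}\le\frac{2s^2}{\lambda T}+17\lambda\sigma^2+10\varepsilon^3=\frac{49}{m_\ell}+10\varepsilon^3 .$$
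This is (3).

**Step 4: Combining the groups.** Since $m_\ell\ge L/\varepsilon^2$ and $L\varepsilon\le1$,
$$M_0\le17\varepsilon^2+49\varepsilon^2+10\varepsilon^2=76\varepsilon^2 .$$
The noise in $Y_{0,t}$ adds $\varepsilon^2$. The gap bound follows from (1), (2) and Cauchy–Schwarz. Some selection does at least as well as the average. ∎

### A.5 Proof of Theorem 3

**Upper bound.** If $b<32\sqrt T$, use $\Delta^0\le1$. Otherwise take one unweighted group with $m=b$ and $\sigma^2=\sqrt T/b$. The resulting policy is a memoryless linear probit rule. Here $s^2=16\sqrt T/b\le1/2$, which is all that (7) requires. The reading has mean squared error at most
$$16/b+8s^2+\sigma^2\le145\sqrt T/b .$$
Now apply (1) and (2).

**Lower bound, Step 1: The environment.** Set
$$\nu=\tfrac1{50}\min\{1,T^{1/4}/\sqrt b\},\qquad\kappa=T^{-1/2}.$$
Choose $d$ so large that $d^{-1/2}+2b/d\le\nu/500$. On the circle, let $\omega(\phi)=(1+\frac12\sin\phi)/(2\pi)$. Then $\log\omega$ is 1-Lipschitz, and $\mathbb E_\omega\sin\phi=1/4$.

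Start with $\Theta_1\sim N(0,I_d)$. At each step draw independent $p_t\sim N(0,\nu^2)$, $Z_t\sim N(0,I_d)$ and $\phi_t\sim\omega$. Set
$$W_t=\Theta_t\cos\phi_t+Z_t\sin\phi_t,\qquad U_{tj}=\operatorname{sign}(W_{tj}+p_t),\qquad\Theta_{t+1}=\Theta_t\cos\kappa+A_tZ_t\sin\kappa .$$

Fix $|\mathcal K|\le b$ and $\pi\in\Pi^0_{\mathcal K}$. The sequence of actions, angles and signals is independent of the initial scores and noises outside $\mathcal K$. Given that sequence, the $W_{tj}$ with $j\notin\mathcal K$ are independent standard normals for each $t$. Hence
$$\mathbb E|\bar U_t-h(p_t)|\le d^{-1/2}+2b/d\le\nu/500 .\tag{9}$$
From now on, all vectors are restricted to $\mathcal K$. Let $\mathsf N$ be the standard Gaussian law on $\mathbb R^{\mathcal K}$.

**Step 2: The scores stay close to Gaussian.** Let $K_t=\mathrm{KL}(\operatorname{law}(\Theta_t)\,\|\,\mathsf N)$, so that $K_1=0$. We claim that $K_{t+1}\le K_t+\kappa$.

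Condition on $p_t$ and the policy's randomness at time $t$, which are independent of $(\Theta_t,Z_t,\phi_t)$. Because the policy is memoryless, $A_t=a(W_t)$ for a fixed function $a$. Consider the bijections
$$\Gamma(x,z,\phi)=(x\cos\phi+z\sin\phi,\ x\sin\phi-z\cos\phi,\ \phi),\qquad\Sigma(w,y,\phi)=(w,\ y,\ \phi-\kappa a(w)).$$
Both preserve $\mathsf N\otimes\mathsf N\otimes\mathrm{Leb}$: the first is orthogonal for each $\phi$, and the second rotates the circle for each $(w,y)$. The same invariance underlies elliptical slice sampling (Murray et al., 2010).

The angle-addition formulas give
$$\Gamma\Sigma\Gamma(\Theta_t,Z_t,\phi_t)=(\Theta_{t+1},Z',\phi'),\qquad\phi'=\phi_t-\kappa A_t,$$
for some $Z'$. Let $\psi$ be the density of $\Theta_t$ with respect to $\mathsf N$. The density of the image, evaluated at $(\Theta_{t+1},Z',\phi')$, equals $\psi(\Theta_t)\omega(\phi_t)$. Its divergence from $\mathsf N\otimes\mathsf N\otimes\omega$ is therefore
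$$\mathbb E\log\psi(\Theta_t)+\mathbb E\log\frac{\omega(\phi_t)}{\omega(\phi')}\le K_t+\kappa .$$
Discarding $(Z',\phi')$ cannot increase the divergence. By convexity, neither can averaging over the conditioning. This proves the claim.

Thus $K_{T+1}\le\sqrt T$. For $u>0$, the variational formula for relative entropy gives $u\,\mathbb E\langle\mathbf 1,\Theta_{T+1}\rangle\le K_{T+1}+u^2b/2$. Optimizing over $u$ yields
$$\mathbb E\langle\mathbf 1,\Theta_{T+1}\rangle\le\sqrt{2b}\,T^{1/4}.\tag{10}$$

**Step 3: Accurate actions move the scores.** Condition on $\Theta_t$, $\phi_t$ and the policy's randomness. Then $A_t$ is a function of $p_t\mathbf 1+Z_t\sin\phi_t$. Lemma 1 and the identity $A_tp_t=|p_t|-2(-A_tp_t)_+$ give
$$\mathbb E[A_t\langle\mathbf 1,Z_t\rangle]=\frac{\mathbb E[A_tp_t\sin\phi_t]}{\nu^2}\ge\frac1{\nu^2}\Bigl(\frac{\zeta\nu}4-2\,\mathbb E(-A_tp_t)_+\Bigr).$$
Unroll the recursion for $\Theta_{T+1}$. The factors $(\cos\kappa)^{T-t}$ lie in $[1/2,1]$, because $(\cos\kappa)^T\ge1-T\kappa^2/2$. Hence
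$$\mathbb E\langle\mathbf 1,\Theta_{T+1}\rangle\ge\frac{T\sin\kappa}{\nu^2}\Bigl(\frac{\zeta\nu}8-2G\Bigr).$$

**Step 4: Combining the bounds.** Compare this with (10), using $\sin\kappa\ge0.8\kappa$:
$$\frac{\zeta\nu}8-2G\le\frac{2\nu^2\sqrt b}{T^{1/4}}\le\frac\nu{25}.$$
So $G\ge0.029\,\nu$ and $\zeta G\ge0.023\,\nu$. By (4) and (9), the per-step gap is at least $\nu/50$. ∎

### A.6 Proof of Corollary 2

Write $\varepsilon=\varepsilon_c$. For the upper bound, take $\mathcal K=\emptyset$ if $\varepsilon>1/2$. Otherwise $c\le\varepsilon^3$ and $c\sqrt T\le\varepsilon^2$. Theorem 2 then bounds gap plus cost by $(9+48\sqrt L+3L^2)\varepsilon$.

For the lower bound, use the environment of Theorem 1 with $b=\lceil\varepsilon/c\rceil\le2\varepsilon/c$. Any larger subset costs at least $\varepsilon$. Either $\varepsilon\le2c^{1/3}$, which gives $b^{-1/2}\ge\varepsilon/4$, or $\varepsilon\le2c^{1/2}T^{1/4}$, which gives $\sqrt T/b\ge\varepsilon/8$. In both cases, every subset of size at most $b$ leaves a gap of at least $\varepsilon/32000$. ∎
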